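# Can One Decide Whether a Shuffling Scheme Beats Random Reshuffling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a rule for ordering the data in SGD, one would like to know whether it is at least as good as random reshuffling on every consistent least-squares problem. We show that no algorithm answers this question when performance is the mean squared error from an isotropic random initialization. The problem is undecidable for schemes that run six epochs, at every fixed step-size and also in the small step-size limit. If the number of epochs is part of the input, it is undecidable for two component functions and for schemes that ignore the labels of the components. Hence no system of certificates captures all true comparisons, and the dimension of the smallest counterexample has no computable bound. In contrast, the comparison is decidable if it must hold at every initialization.

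## 1 Introduction

Stochastic gradient descent (SGD) minimizes a finite sum by visiting one component at a time, and the order of the visits is a design choice. *Random reshuffling* draws a fresh permutation in each epoch. *Single shuffling* keeps the first permutation throughout. Other schemes correlate the epochs more subtly: FlipFlop, for example, follows a permutation by its reversal and gains speed on quadratics [17].

On a quadratic problem, a run of SGD multiplies the initial error by a product of matrices. A claim that one scheme is always better than another is therefore a matrix inequality that has to hold in every dimension. The best-known example is the noncommutative AM-GM conjecture of Recht and Ré [18]. Lai and Lim [11] turned it into semidefinite programs and refuted it by solving them, and De Sa [2] gave explicit counterexamples. Yun, Sra and Jadbabaie [22] conjectured inequalities between single shuffling, reshuffling and gradient descent at small step-sizes, which Peng [16] recently resolved.

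The success of [11] suggests that such comparisons could be left to a computer. Two gaps stand in the way.

- The semidefinite programs of [11] use with-replacement sampling as the benchmark. As noted in [22], the method does not carry over when the benchmark is itself a shuffling scheme.
- The inequalities above concern spectral norms, and so worst-case initializations. Average-case analysis [15, 3] measures the error from a random initialization, which is a trace. To our knowledge, it was not known whether these errors can be compared algorithmically.

**Our contributions & paper organization.** We settle the average-case question:

> *No algorithm can tell whether a given shuffling scheme is always at least as accurate as random reshuffling, however small the step-size.*

Section 2 sets up the error and reviews related work, and Section 3 states the decision problem. Section 4 gives the two undecidability theorems, one with six epochs and one with two components. Section 5 proves them from two lemmas, whose proofs are in Appendix B. Appendix A shows that two worst-case versions of the problem are decidable.

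## 2 Background and motivation

**Notation.** Let $\mathcal S_n$ be the set of permutations of $[n]=\{1,\dots,n\}$. Matrices are real unless stated otherwise, and PSD means symmetric positive semidefinite. For a $d\times d$ matrix $X$, put $\tau(X)=\frac1d\operatorname{tr}X$ and $\|X\|_p=\tau\big((X^TX)^{p/2}\big)^{1/p}$. The spectral norm is $\|X\|$, and $[X,Y]=XY-YX$. For a symmetric $m\times m$ matrix $Q$ and a tuple $Z=(Z_1,\dots,Z_m)$ of symmetric matrices, write
$$Q(Z)=\sum_{i,j}Q_{ij}\,\tau(Z_iZ_j).$$

### 2.1 Shuffling schemes and their mean squared error

Consider the consistent least-squares problem
$$\min_{z\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(z),\qquad f_i(z)=\tfrac12(z-z^*)^TM_i(z-z^*),\qquad 0\preceq M_i\preceq I .$$
A component may be a mini-batch, a data shard or a task. A gradient step on $f_i$ with step-size $\eta\in(0,1]$ multiplies $z-z^*$ by $A_i=I-\eta M_i$. The tuples $A=(A_1,\dots,A_n)$ that arise, over all dimensions, form the set
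$$\mathcal A_\eta=\{A:\ (1-\eta)I\preceq A_i\preceq I\ \text{ for all } i\}.$$

A *schedule* of $K$ epochs is a sequence $\omega=(\sigma_1,\dots,\sigma_K)\in\mathcal S_n^K$. It multiplies the initial error by the *$K$-epoch product*
$$W_\omega=P_{\sigma_K}\cdots P_{\sigma_1},\qquad P_\sigma=A_{\sigma(n)}\cdots A_{\sigma(1)} .$$
The transpose of a $K$-epoch product is again one, obtained by running the schedule backwards.

A *scheme* is a probability distribution $\mu$ on $\mathcal S_n^K$, given as a table of rational numbers. Random reshuffling is the uniform distribution $\mu_{\rm RR}$. A scheme is *label-invariant* if it is unchanged by every renaming of the components. Reshuffling, single shuffling and their FlipFlop versions are all label-invariant.

Suppose that $z_0-z^*$ is independent of the schedule and has second moment matrix $I/d$. This holds, for instance, when $z_0=0$ and $z^*\sim\mathcal N(0,I/d)$. Then
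$$\operatorname{Err}(\mu;A):=\mathbb E\|z_{nK}-z^*\|^2=\sum_\omega\mu(\omega)\,\|W_\omega\|_2^2. \tag{1}$$
The right-hand side makes sense for any tuple of symmetric matrices.

### 2.2 Motivation: Worst-case analysis can be mechanized

Performance estimation [4, 21] computes the dimension-free worst case of a fixed-step first-order method by a semidefinite program. The convex Positivstellensatz [6], on which [11] relies, plays the same role for matrix polynomials. In both, only boundedly many vectors matter, so the dimension can be bounded in advance. A trace involves all directions at once, and this reduction is lost.

A hardness result is known for a different task: optimizing the order on one given quadratic instance is NP-hard [1]. That task is a finite search. Our question quantifies over instances of every dimension.

### 2.3 Motivation: Undecidability of general trace inequalities does not cover SGD

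We use one deep external result. A *nonlocal game* consists of finite question and answer sets for two players, a rational distribution $\pi(x,y)$ on pairs of questions, and a predicate $v(x,y,a,b)\in\{0,1\}$. A *strategy* consists of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$, for any finite $d$, and Hermitian positive semidefinite matrices $N_{xa},N_{yb}$ with $\sum_aN_{xa}=\sum_bN_{yb}=I$. Its *value* is
$$\sum_{x,y,a,b}\pi(x,y)\,v(x,y,a,b)\,\psi^*(N_{xa}\otimes N_{yb})\psi .$$

**Fact (MIP\* = RE; Ji, Natarajan, Vidick, Wright and Yuen [7]).** *From a Turing machine $\mathsf T$ one can compute a nonlocal game with the following properties. If $\mathsf T$ does not halt on the empty input, every strategy has value at most $1/2$. If $\mathsf T$ halts, some strategy with the maximally entangled state $\psi=d^{-1/2}\sum_ke_k\otimes e_k$ has value $1$.*

The perfect strategies of [7] are *consistent*, meaning that $(N\otimes I)\psi=(I\otimes N)\psi$ for each measurement operator $N$. Such operators commute with the reduced states of $\psi$. Restricting to one Schmidt coefficient gives the maximally entangled form stated here.

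It is a known consequence of the Fact that general dimension-free trace inequalities are undecidable. See [5], and [10] for the connection with sums of squares. The inequalities that compare two schemes, however, are very special. Every term is a squared norm $\|W_\omega\|_2^2$, every epoch uses each matrix exactly once, and the coefficients sum to zero. In particular, all schemes tie whenever the $A_i$ commute. Our contribution is to show that this narrow family is already undecidable, even near the identity.

## 3 The dominance problem

We say that $\mu$ *dominates reshuffling at step-size $\eta$* if
$$\operatorname{Err}(\mu;A)\le\operatorname{Err}(\mu_{\rm RR};A)\qquad\text{for all }A\in\mathcal A_\eta .$$

**Problem 1.** *Given a scheme $\mu$, decide*

1. *(fixed step-size) whether $\mu$ dominates reshuffling at a fixed rational $\eta\in(0,1]$;*
2. *(small step-size) whether $\mu$ dominates reshuffling at some $\eta>0$.*

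**Why two versions?** The sets $\mathcal A_\eta$ shrink with $\eta$, so the second version asks about all sufficiently small step-sizes, with a threshold that does not depend on the instance. This is the quantifier used in [22]. It might appear easier, since it invites a Taylor expansion in $\eta$.

**The dimension must be unbounded.** In a fixed dimension, both versions are first-order statements about real numbers, so they are decidable by Tarski's theorem [20]. The same holds if the ranks of the $M_i$ are bounded, because all schedules agree on the common kernel. Problem 1 concerns components such as batches of arbitrary size.

**Failure can always be detected.** At a fixed $\eta$, a violation persists under small perturbations. A search through rational tuples therefore finds one if one exists. Thus the fixed step-size problem is in coRE, and the difficulty lies in confirming true comparisons.

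## 4 Undecidability of Problem 1

### 4.1 Six epochs suffice, at all step-sizes simultaneously

**Theorem 1.** *There is an algorithm that maps a Turing machine $\mathsf T$ to an integer $n$ and a six-epoch scheme $\mu$ on $n$ components with the following properties.*

*(a) If $\mathsf T$ does not halt, then $\operatorname{Err}(\mu;A)\le\operatorname{Err}(\mu_{\rm RR};A)$ for every tuple $A$ of symmetric matrices. In each dimension $d\ge2$, the inequality is strict for almost every $A$.*

*(b) If $\mathsf T$ halts, then for every $\eta\in(0,1]$ some $A\in\mathcal A_\eta$ satisfies $\operatorname{Err}(\mu;A)>\operatorname{Err}(\mu_{\rm RR};A)$. The Hessians $M_i$ can be taken arbitrarily close to $I/2$.*

The scheme does not depend on $\eta$. Part (b) shows that assuming strongly convex, well-conditioned components does not help.

**Corollary 2.** *Both versions of Problem 1 are undecidable for $K=6$, and the fixed step-size version is coRE-complete. Neither version has a sound and complete system of finite, machine-checkable certificates of dominance. At a fixed step-size, no computable function of $\mu$ bounds the dimension of the smallest counterexample.*

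*Proof.* Theorem 1 reduces non-halting to both versions. A complete certificate system would make the non-halting machines enumerable. A computable dimension bound would give a decision procedure by Tarski's theorem. ∎

For a concrete consequence, let $\mathsf T$ search for a contradiction in ZFC. If ZFC is consistent, the resulting scheme dominates reshuffling at every step-size. By Gödel's second incompleteness theorem, ZFC cannot prove this.

### 4.2 Two components suffice, even for label-invariant schemes

The scheme in Theorem 1 has many components and treats them differently. The next result removes both features by using more epochs.

**Theorem 3.** *Fix $n\ge2$ and a rational $\eta\in(0,1]$. There is an algorithm that maps a Turing machine $\mathsf T$ to an integer $K$, a label-invariant $K$-epoch scheme $\mu$ on $n$ components, and a rational $\gamma>0$ with the following properties.*

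*(a) If $\mathsf T$ does not halt, then $\operatorname{Err}(\mu;A)\le\operatorname{Err}(\mu_{\rm RR};A)$ for every tuple $A$ of symmetric matrices.*

*(b) If $\mathsf T$ halts, then some $A\in\mathcal A_\eta$ satisfies $\operatorname{Err}(\mu;A)>\operatorname{Err}(\mu_{\rm RR};A)+\gamma$.*

For $n=2$, a scheme is just a joint law of $K$ coin flips, each saying which component goes first. Thus one cannot decide whether a given way of correlating fair coins is always as good as independence. Since $\gamma$ is computed along with $\mu$, the problem remains undecidable when the input includes an error tolerance.

**Scope.** The schemes are built for the reduction, and the margins are very small. The theorems rule out a general method, but do not prevent the analysis of particular schemes. We do not settle the corresponding problem for the training loss, or the exact problem for spectral norms.

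## 5 Proofs

### 5.1 From a Turing machine to a shuffling scheme

The first lemma restates the Fact in terms of inner products of PSD matrices. This description of strategies is due to [14, 19], using the cone introduced in [12]. We need a quantitative form, which is proved in Appendix B.1.

**Lemma 4.** *From $\mathsf T$ one can compute an integer $m$ and a symmetric rational $m\times m$ matrix $Q$ with the following properties.*

*(a) If $\mathsf T$ does not halt, then $Q(Z)\ge\sum_i\|Z_i\|_2^2$ for every tuple $Z$ of PSD matrices.*

*(b) If $\mathsf T$ halts, then $Q(Z)\le-1$ for some tuple with $0\preceq Z_i\preceq I$.*

It is tempting to substitute $Z_i=U_iU_i^T$ for epoch products $U_i$, since $\tau(Z_iZ_j)=\|U_i^TU_j\|_2^2$ is then the error of a schedule. This fails because a difference of two schemes has total mass zero, which would force $Q(I,\dots,I)=0$. A quadratic form that is nonnegative on PSD tuples and vanishes at that interior point has a PSD coefficient matrix, and this is easy to test.

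We use a second difference instead. Given square matrices $U_i,V_i$ for $i\in[m]$, put $X_i=U_iU_i^T$ and $Y_i=V_iV_i^T$. Define
$$S_i=X_iY_iX_i-2Y_iX_iY_i+Y_i^3,\qquad E_i=[[X_i,Y_i],Y_i].$$
Expanding the products gives the key identity
$$S_i=(X_i-Y_i)\,Y_i\,(X_i-Y_i)+E_i. \tag{2}$$
The coefficients of $S_i$ sum to zero, yet $S_i$ is PSD up to the commutator $E_i$. We penalize that commutator. With $q=\sum_{i,j}|Q_{ij}|$, set
$$G=Q(S_1,\dots,S_m)+(q^2+q)\sum_{i=1}^m\|E_i\|_2^2. \tag{3}$$

**Lemma 5.** *(a) If $\mathsf T$ does not halt, then $G\ge0$ for all $U_i,V_i$.*

*(b) Let $U_i,V_i$ be the products of given $L$-epoch schedules. One can compute $\nu:\mathcal S_n^{6L}\to\mathbb Q$ with $\sum_\omega\nu(\omega)=0$ such that*
$$G=\sum_\omega\nu(\omega)\|W_\omega\|_2^2\qquad\text{for every tuple }A\text{ of symmetric matrices.}$$

The proof is in Appendix B.2. Given such a $\nu$, put $K=6L$ and
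$$\mu=\mu_{\rm RR}-\varepsilon\nu,\qquad \varepsilon=(n!)^{-K}\Big(1+\sum_\omega|\nu(\omega)|\Big)^{-1}.$$
Then $\mu$ is a scheme, and by (1),
$$\operatorname{Err}(\mu_{\rm RR};A)-\operatorname{Err}(\mu;A)=\varepsilon\,G(A). \tag{4}$$
It remains to choose schedules for which $G$ takes a negative value on $\mathcal A_\eta$ when $\mathsf T$ halts. Multiplying one $A_i$ by $c>0$ multiplies $G$ by $c^{2K}$, so the matrices can be rescaled without changing the sign.

### 5.2 Proof of Theorem 1

Take $n=4m$ and $L=1$. Split the components into $m$ groups $A_{i1},\dots,A_{i4}$. Let every $V_i$ be the product
$$V=\prod_{j=1}^mA_{j1}A_{j2}A_{j3}A_{j4},$$
and let $U_i$ be the same product with $A_{i2}$ and $A_{i3}$ exchanged. Section 5.1 gives a six-epoch scheme $\mu$. The inequality in (a) follows from (4) and Lemma 5(a).

Now take any tuple with $0\preceq Z_i\preceq I$, and define
$$s_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad s_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad a_i=s_1\otimes Z_i^{1/6},\qquad b_i=s_2\otimes Z_i^{1/6}.$$
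For $t>0$, set
$$(A_{i1},A_{i2},A_{i3},A_{i4})=(e^{ta_i},e^{-ta_i},e^{tb_i},e^{-tb_i}).$$
Then $V=I$, so $Y_i=I$, $E_i=0$ and $S_i=(X_i-I)^2$. The Baker–Campbell–Hausdorff formula gives
$$U_i=e^{ta_i}e^{tb_i}e^{-ta_i}e^{-tb_i}=I+t^2[a_i,b_i]+\tfrac{t^3}{2}\,[a_i+b_i,[a_i,b_i]]+O(t^4).$$
As in the expansion of [22], the second-order effect of reordering is skew-symmetric. It therefore cancels in $U_iU_i^T$, while the symmetric third-order term survives. Since $s_1s_2=-s_2s_1$ and $s_1^2=s_2^2=I$,
$$X_i-I=4t^3(s_2-s_1)\otimes Z_i^{1/2}+O(t^4),\qquad S_i=32\,t^6\,I_2\otimes Z_i+O(t^7).$$
Consequently,
$$G=1024\,t^{12}\,Q(Z)+O(t^{13}). \tag{5}$$

If $\mathsf T$ halts, take $Z$ from Lemma 4(b). Then $G<0$ for all small $t$. Multiply every component matrix by $1-\eta/2$. The corresponding Hessians tend to $I/2$ as $t\to0$, so the tuple lies in $\mathcal A_\eta$ for small $t$. This proves (b).

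If $\mathsf T$ does not halt, take the $1\times1$ matrices $Z_i=1$. By (5) and Lemma 4(a), $G>0$ at some tuple of dimension two. Appending an identity block preserves the sign, because $\nu$ has total mass zero. Thus $G$ is a nonzero polynomial in each dimension $d\ge2$, and its zero set has measure zero. ∎

### 5.3 Proof of Theorem 3

With two components, we cannot reserve a separate group for each $Z_i$. We instead couple one slowly decaying subspace to $m$ faster ones and store $Z_i$ in the $i$-th coupling. The schedules tell the couplings apart by their decay rates.

**The scheme.** For $j=0,\dots,m$, put $\delta_j=1-j\eta/(2m)$ and $\lambda_j=\delta_j^4$. Lagrange interpolation, after clearing denominators, gives an integer $\kappa\ge1$ and integer polynomials $p_1,\dots,p_m$ of degree at most $m$ with
$$p_i(\lambda_j)=\kappa\,\mathbf 1_{i=j}\qquad(0\le j\le m).$$
Write
$$p_i(\lambda)=\sum_{r\in\mathcal P_i}\lambda^r-\sum_{r\in\mathcal N_i}\lambda^r,$$
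where $\mathcal P_i$ and $\mathcal N_i$ are lists with entries in $\{0,\dots,m\}$. The two lists have equal length because $p_i(1)=0$. By appending zeros to both, we may assume that all $2m$ lists have the same length $\ell$.

Let $P=A_n\cdots A_1$. For an integer $R\ge m$ chosen below, define
$$T_r=(PP^T)^R(P^TP)^r(PP^T)^{R-r},\qquad U_i=\prod_{r\in\mathcal P_i}T_r,\qquad V_i=\prod_{r\in\mathcal N_i}T_r .$$
Each $U_i$ and $V_i$ is a product of $L=4R\ell$ epochs. Take $\nu$ from Lemma 5(b), average it over all renamings of the components, and form $\mu$ as in Section 5.1. This scheme is label-invariant, and (4) holds with $G$ replaced by its average over renamings. Lemma 5(a) proves (a).

**The instance.** Suppose that $\mathsf T$ halts, and take $Z$, of dimension $d$, from Lemma 4(b). Work on $\mathbb R^{m+1}\otimes\mathbb R^d$, with blocks indexed by $0,\dots,m$. Put
$$D=\operatorname{diag}(\delta_0,\dots,\delta_m)\otimes I,\qquad J=\operatorname{diag}(1,-1,\dots,-1)\otimes I .$$
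Let $\Omega$ have blocks $\Omega_{j0}=-\Omega_{0j}=Z_j^{1/4}$ for $j\ge1$, and zero blocks elsewhere. Then $\Omega$ is skew-symmetric, $J\Omega J=-\Omega$, and $\|\Omega\|\le\sqrt m$. For small $\alpha>0$, set
$$C=e^{\alpha\Omega}\,DJD\,e^{-\alpha\Omega}.$$

We claim that $BJB=C$ has a symmetric solution $B=D+H$ with $\|H\|\le\eta/4$. The equation reads
$$\mathcal L(H)=C-DJD-HJH,\qquad \mathcal L(H):=DJH+HJD .$$
The map $\mathcal L$ multiplies each block by one of the numbers $2$, $1-\delta_j$ or $-(\delta_j+\delta_k)$, with $j,k\ge1$. All have modulus at least $\eta/(2m)$. Hence $\mathcal L^{-1}$ has norm at most $\beta=2m(m+1)/\eta$ with respect to the spectral norm.

If $\alpha\le1/(16\beta^2m)$, then $\|C-DJD\|\le2\alpha\sqrt m\le1/(8\beta^2)$. In that case, $H\mapsto\mathcal L^{-1}(C-DJD-HJH)$ maps the symmetric matrices of norm at most $1/(4\beta)$ into themselves and is $\frac12$-Lipschitz there. Its fixed point proves the claim.

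The spectrum of $B$ lies in $[1-3\eta/4,\,1+\eta/4]$. With $c=1/(1+\eta/4)$, the tuple
$$A_1=cJBJ,\qquad A_2=cB,\qquad A_3=\dots=A_n=I$$
therefore lies in $\mathcal A_\eta$, and $P=c^2CJ$. A renaming either preserves $P$ or replaces it by $P^T=JPJ$, an orthogonal conjugate. So all renamings give the same value of $G$. We now drop the scalar $c$, which contributes the factor $c^{4K}$ to $G$.

**The limit $R\to\infty$.** We have
$$PP^T=C^2=e^{\alpha\Omega}D^4e^{-\alpha\Omega},\qquad P^TP=JC^2J=e^{-\alpha\Omega}D^4e^{\alpha\Omega}.$$
After an orthogonal change of basis, these become $D^4$ and $e^{-2\alpha\Omega}D^4e^{2\alpha\Omega}$. Powers of $D^4$ converge to the projection onto block $0$. Therefore
$$\|T_r-\Gamma_r\oplus0\|\le2\lambda_1^{R-m},\qquad \Gamma_r=\sum_{j=0}^m\lambda_j^r\,F_j^TF_j, \tag{6}$$
where $F_j$ is the $(j,0)$ block of $e^{2\alpha\Omega}$.

Orthogonality gives $\sum_jF_j^TF_j=I$, and $F_j=2\alpha Z_j^{1/4}+O(\alpha^2)$ for $j\ge1$. Hence
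$$\Gamma_r=I+4\alpha^2\sum_{j=1}^m(\lambda_j^r-1)Z_j^{1/2}+O(\alpha^3).$$
Here and below, $O(\cdot)$ bounds spectral norms. Its constants come from the exponential series and from expanding fixed products. They can be computed from $Q$ and $\eta$, and do not depend on $Z$ or $d$.

Replace each $T_r$ by $\Gamma_r$ in $U_i$ and $V_i$. Then $X_i$ and $Y_i$ are $I+O(\alpha^2)$, and
$$X_i-Y_i=8\alpha^2\sum_{j=1}^mp_i(\lambda_j)Z_j^{1/2}+O(\alpha^3)=8\kappa\alpha^2Z_i^{1/2}+O(\alpha^3).$$
Also $E_i=[[X_i-I,\,Y_i-I],\,Y_i-I]=O(\alpha^6)$. By (2), $S_i=64\kappa^2\alpha^4Z_i+O(\alpha^5)$. Accounting for the $m$ zero blocks in the normalized trace, we obtain
$$\lim_{R\to\infty}G=\frac{(64\kappa^2)^2\alpha^8\,Q(Z)+O(\alpha^9)}{m+1}.$$

**Choosing the parameters.** Since $Q(Z)\le-1$, we can compute a rational $\alpha\le1/(16\beta^2m)$ for which this limit is at most $-3\alpha^8/(m+1)$.

The quantity $G$ is a fixed linear combination of normalized traces of monomials in the $U_i$, the $V_i$ and their transposes. These matrices have norm at most one, and by (6) each is within $2\ell\lambda_1^{R-m}$ of its limit. We can therefore compute an $R$ for which $G\le-2\alpha^8/(m+1)$.

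Both choices use only $Q$ and $\eta$, so the algorithm can make them without knowing whether $\mathsf T$ halts. Restoring $c$ and applying (4) proves (b) with $\gamma=\varepsilon c^{4K}\alpha^8/(m+1)$. ∎

## Appendix A. Other versions of Problem 1

The following proposition shows the role of the random initialization. Part (a) is the standard compression argument, as in [6]. Part (b) is a quantitative form of the cutoff argument for homogeneous relations in [13].

**Proposition 6.** *Let $\mu,\mu'$ be $K$-epoch schemes on $n\ge2$ components.*

*(a) For rational $\eta$, it is decidable whether $\mathbb E_\mu\|W_\omega x\|^2\le\mathbb E_{\mu'}\|W_\omega x\|^2$ for all $A\in\mathcal A_\eta$ and all vectors $x$.*

*(b) Let $\Phi_\mu(A)$ denote either $\mathbb E_\mu W_\omega$ or $\mathbb E_\mu W_\omega^TW_\omega$, and let $k$ be its degree. Suppose that $\|\Phi_\mu(A)\|>\|\Phi_{\mu'}(A)\|+\gamma$ for some $A\in\mathcal A_1$ and $\gamma>0$. Then $\|\Phi_\mu(A')\|>\|\Phi_{\mu'}(A')\|$ for some $A'\in\mathcal A_1$ of dimension at most $n^{k+N+1}$, where $N=\lceil2k^2/\gamma\rceil$.*

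By (b) and Tarski's theorem, spectral-norm comparisons with a given tolerance are decidable at $\eta=1$. Theorem 3 shows that the same statement is false for the error (1).

*Proof.* Given $A$ and $x$, let $\mathcal V_j$ be the span of the vectors obtained by applying at most $j$ of the matrices to $x$. Its dimension is at most $n^{j+1}$.

(a) Compressing the $A_i$ to $\mathcal V_{nK}$ preserves membership in $\mathcal A_\eta$ and every vector $W_\omega x$. So it suffices to check boundedly many dimensions, and Tarski's theorem applies.

(b) Choose a unit vector $x$ attaining $\|\Phi_\mu(A)\|$. By symmetry, each $A_i$ is block tridiagonal with respect to the layers $\mathcal V_j\ominus\mathcal V_{j-1}$. Let $\Theta$ equal $1$ on $\mathcal V_k$, equal $1-j/N$ on layer $k+j$ for $j\le N$, and vanish on $\mathcal V_{k+N}^\perp$. Then $\|[\Theta,A_i]\|\le2/N$.

The matrices $A_i'=\Theta A_i\Theta$ are PSD contractions supported on $\mathcal V_{k+N}$, and $\Phi_\mu(A')x=\Phi_\mu(A)x$. In a product of $k$ of them, moving every $\Theta$ to the left takes $k^2$ exchanges. Hence
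$$\|\Phi_{\mu'}(A')-\Theta^{2k}\Phi_{\mu'}(A)\|\le2k^2/N\le\gamma .$$
It follows that $\|\Phi_{\mu'}(A')\|\le\|\Phi_{\mu'}(A)\|+\gamma<\|\Phi_\mu(A')\|$. Restricting to $\mathcal V_{k+N}$ completes the proof. ∎

## Appendix B. Proofs of technical lemmas

### B.1 Proof of Lemma 4

Take the game from the Fact. We may assume that the two question sets are disjoint and that every question has $k$ answers. Introduce one matrix variable $Z_*$, and one variable $Z_{xa}$ for each question $x$ of either player and each answer $a$. Let $m$ be the number of variables. Put
$$R_x=\sum_aZ_{xa},\qquad z=\|Z_*\|_2,\qquad r=\Big(\sum_x\|R_x-Z_*\|_2^2\Big)^{1/2},$$
$$w(Z)=\sum_{x,y,a,b}\pi(x,y)\,v(x,y,a,b)\,\tau(Z_{xa}Z_{yb}).$$
Define the rational quadratic form
$$Q(Z)=16m\Big(\tfrac34z^2-w(Z)+\big(48^3k^8+\tfrac14\big)r^2\Big).$$

**Part (b).** On the maximally entangled state, $\psi^*(N\otimes N')\psi=\tau(NN'^T)$. From a perfect strategy, take $Z_*=I$, $Z_{xa}=N_{xa}$ for the first player, and $Z_{yb}=N_{yb}^T$ for the second. Replace each Hermitian matrix $F+\mathrm iF'$ by the real matrix
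$$\begin{pmatrix}F&-F'\\F'&F\end{pmatrix}.$$
This preserves sums, the semidefinite order and normalized traces of pairwise products. Then $z=1$, $r=0$ and $w=1$, so $Q(Z)=-4m\le-1$.

**Part (a).** We first recall an inequality of Powers–Størmer type [9, 8]. For PSD matrices $R$ and $R'$,
$$\|R^{1/2}-R'^{1/2}\|_4^2\le\|R-R'\|_2. \tag{7}$$
To verify it, let $u$ be a unit eigenvector of $R^{1/2}-R'^{1/2}$ with eigenvalue $\theta$. Then
$$|u^T(R-R')u|=|\theta|\;u^T(R^{1/2}+R'^{1/2})u\ge\theta^2 .$$
Squaring and summing over an orthonormal eigenbasis gives (7).

Let $Z$ be a PSD tuple. Write $Z_{xa}=R_x^{1/2}N_{xa}R_x^{1/2}$ with $N_{xa}\succeq0$ and $\sum_aN_{xa}=I$. To obtain these matrices, invert $R_x^{1/2}$ on its range and add the projection onto its kernel to one of them. Put
$$Z'_{xa}=Z_*^{1/2}N_{xa}Z_*^{1/2}.$$
If $z>0$, consider the strategy with measurements $N_{xa}$ and the unit vector $\psi$ proportional to $\sum_{i,j}(Z_*)_{ij}\,e_i\otimes e_j$. Its value is $w(Z')/z^2$. Hence $w(Z')\le z^2/2$, which also holds when $z=0$.

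Since $0\preceq Z_{xa}\preceq R_x$ and $0\preceq Z'_{xa}\preceq Z_*$, all these matrices have $\|\cdot\|_2$ at most $z+r$. Hölder's inequality and (7) give
$$\|Z_{xa}-Z'_{xa}\|_2\le\|R_x^{1/2}-Z_*^{1/2}\|_4\,\big(\|R_x^{1/2}\|_4+\|Z_*^{1/2}\|_4\big)\le2r^{1/2}(z+r)^{1/2}.$$
Each pair of questions has $k^2$ pairs of answers, so
$$w(Z)\le\tfrac12z^2+4k^2r^{1/2}(z+r)^{3/2}\le\tfrac12z^2+48^3k^8r^2+\tfrac18(z^2+r^2).$$
The last step uses $4gh^3\le g^4+3h^4$ with $g^4=48^3k^8r^2$ and $h^4=(z+r)^2/48$. Therefore
$$Q(Z)\ge2m(z^2+r^2)\ge m(z+r)^2\ge\sum_i\|Z_i\|_2^2. \qquad ∎$$

### B.2 Proof of Lemma 5

**Part (a).** By (2), $S_i=Z_i+E_i$, where $Z_i=(X_i-Y_i)Y_i(X_i-Y_i)$ is PSD. Put $g^2=\sum_i\|Z_i\|_2^2$ and $h^2=\sum_i\|E_i\|_2^2$, with $g,h\ge0$. Lemma 4(a) and the Cauchy–Schwarz inequality give
$$Q(S)\ge g^2-2qgh-qh^2 .$$
Hence $G\ge(g-qh)^2\ge0$.

**Part (b).** Drop the index $i$. We have
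$$S=(XV)(XV)^T-2\,(YU)(YU)^T+(YV)(YV)^T,$$
and $XV$, $YU$ and $YV$ are $3L$-epoch products. For any two such products $W$ and $W'$,
$$\tau(WW^TW'W'^T)=\|W^TW'\|_2^2,$$
and $W^TW'$ is a $6L$-epoch product. Thus each $\tau(S_iS_j)$ is an explicit combination of terms $\|W_\omega\|_2^2$, whose coefficients sum to $(1-2+1)^2=0$.

For the penalty, work in an orthonormal eigenbasis of $Y$, with eigenvalues $y_j$. There $E_{jk}=(y_j-y_k)^2X_{jk}$. Expanding $(y_j-y_k)^4$ gives
$$\begin{aligned}\|E\|_2^2&=2\,\tau(XY^4X)-8\,\tau(XY^3XY)+6\,\tau(XY^2XY^2)\\&=2\,\|Y^2X\|_2^2-8\,\|V^TYXV\|_2^2+6\,\|YXY\|_2^2 .\end{aligned}$$
The three matrices in the last line are $6L$-epoch products, and $2-8+6=0$. Collecting the coefficients in (3) gives $\nu$. ∎
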